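\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\defdone}{\hfill$\lhd$}
\newcommand{\done}{\hfill$\square$}
\newcommand{\Rbar}{\overline{R}}
\newcommand{\Sol}{\mathcal{W}_S(\Rbar)}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Existence Proof for Multi-Resolution Approximate Bisimulations of Asymptotically Stable Continuous Maps on Compact Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the existence theorem of Coppola, Schnitzer, Giacobbe, Abate and Mazo. It states that an incrementally uniformly bounded ($\delta$-UB) system, on a compact domain attracted to an asymptotically stable equilibrium, has a finite deterministic abstraction that is approximately bisimilar to it at any prescribed resolution. As in their work, every state is initial and the resolution is an arbitrary positive function of the abstract state.

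The proof pulls neighbourhoods back from the equilibrium and takes one finite subcover. It needs no mesh refinement, error estimate, cycle elimination or Lyapunov function, and it uses $\delta$-UB only to know that the dynamics are continuous.

For continuous dynamics, the same proof allows any initial set and any two-variable resolution under which each point may represent a neighbourhood of itself. An example shows that unrestricted two-variable resolutions cannot be allowed.
\end{abstract}

\section{Introduction}
A finite model of a dynamical system is useful for verification when its runs are known to track those of the system. Approximate bisimulation gives such a guarantee with one error bound for the whole state space \cite{GP07}, and incremental stability is the usual hypothesis under which finite approximately bisimilar models are built \cite{PGT08}. Often, however, accuracy matters more in some regions than in others. Tazaki and Imura \cite{TI10} therefore let the bound depend on the state.

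Coppola, Schnitzer, Giacobbe, Abate and Mazo \cite[Theorem~2]{CSGAM25} showed that such multi-resolution abstractions exist for incrementally uniformly bounded ($\delta$-UB) systems on a compact domain attracted to an asymptotically stable equilibrium. This note gives a simpler proof of their theorem.

\textbf{Related work}: The only earlier proof known to us is the one in \cite{CSGAM25}. It first bounds, by a semicontinuity argument, the time needed to approach the equilibrium, and builds a mesh whose outer cells are left in one step. It then propagates errors forwards with the $\delta$-UB estimate and reduces them by refining the ancestors of each cell. Spurious cycles are removed separately, and a converse Lyapunov theorem handles the equilibrium. We retain three of its ingredients: the entry time into a neighbourhood of the equilibrium, the use of trajectory points as abstract states, and a relation made of balls and one invariant set.

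Working backwards from a target is also an established idea. Ding, Lazar and Belta \cite{DLB12} collapse an invariant neighbourhood of the origin to a single state, and obtain a finite bisimulation of a stable linear system by taking preimages. Sets that flow into one another towards a goal underlie sequential composition \cite{BRK99}, LQR-trees \cite{TMTR10} and the tree-shaped abstractions of \cite{CEJ24}. Covering the initial states by neighbourhoods of finitely many trajectories is the principle of robust testing \cite{JFALP07}, and Girard \cite{G07} abstracts stable linear systems from samples of the initial states and inputs. Our proof combines these two ideas, backward construction and finite covering, in a purely topological form.

Finally, uniformly convergent, locally Lipschitz dynamics on a compact invariant set are incrementally asymptotically stable there \cite[Theorem~12]{TRK16}. It is thus to be expected that no incremental hypothesis is needed. We regard its absence as an economy of the proof, and do not claim a larger class of systems.

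\textbf{Main Contributions}: We prove \cite[Theorem~2]{CSGAM25} directly from the definitions, by one induction and one use of compactness. The standing conventions of \cite{CSGAM25} are that every state is initial and that the resolution depends only on the abstract state. Under these conventions we add no hypothesis. In particular, the resolution may be discontinuous and have infimum zero, so that no constant resolution lies below it. We also show that both conventions can be relaxed, but that neither can simply be deleted.

\textbf{Organisation:} Sections~\ref{sec:prelim} and~\ref{sec:bisim} fix the definitions. Section~\ref{sec:main} states the results, Section~\ref{sec:examples} gives two counterexamples, and Section~\ref{sec:concl} compares the two proofs. The proof of the main theorem is in Appendix~\ref{app:theorem}.

\section{Preliminaries}\label{sec:prelim}
Throughout, $X\subset\mathbb{R}^n$ is nonempty and $d$ is a metric inducing its topology. Balls and open sets are taken relative to $X$. A \emph{neighbourhood} of $y$ is any subset of $X$ with $y$ in its interior. For a relation $R\subseteq X\times X$ we write $R(y)\doteq\{x:(x,y)\in R\}$. A function $\alpha:\mathbb{R}_{\ge0}\to\mathbb{R}_{\ge0}$ has class $\mathcal{K}$ when it vanishes at $0$ and is continuous and strictly increasing. Our terminology is that of \cite{CSGAM25}.

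\begin{definition}
A \emph{transition system} (TS) $S=(X,X_0,f)$ consists of a state set $X$, an initial set $X_0\subseteq X$ and a map $f:X\to X$. The iterates of $f$ are written $f^k$, with $f^0$ the identity. \defdone
\end{definition}

\begin{definition}\label{def:stable}
A fixed point $x^*\in X$ of $f$ is an \emph{asymptotically stable equilibrium attracting $X$} if:
\begin{enumerate}
\item (stability) for each neighbourhood $N$ of $x^*$ there is an open set $U\ni x^*$ with $f^k(U)\subseteq N$ for all $k\ge0$;
\item (attraction) $f^k(x)\to x^*$ for each $x\in X$. \defdone
\end{enumerate}
\end{definition}

This covers the case where $f$ is defined on a larger space and $X$ is a compact invariant subset of the region of attraction. Indeed, $X$ is then closed, so it contains $x^*$, and both properties restrict to $X$.

\begin{definition}
Let $\hat X\subseteq X$ be finite. A map $\kappa:X\to\hat X$ is called a \emph{quantiser}. It determines the \emph{deterministic abstraction} $\hat S=(\hat X,\hat X_0,\hat f)$, where $\hat X_0\doteq\kappa(X_0)$ and $\hat f(\hat x)\doteq\kappa(f(\hat x))$. \defdone
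\end{definition}

\section{Multi-resolution Bisimulation}\label{sec:bisim}
The required accuracy is given by a \emph{resolution function} $\epsilon:X\times X\to\mathbb{R}_{>0}$, through the \emph{resolution relation}
\begin{equation*}
\Rbar\doteq\{(x,\hat x)\in X\times X: d(x,\hat x)\le\epsilon(x,\hat x)\}.
\end{equation*}
Thus $\Rbar(\hat x)$ is the set of states that $\hat x$ is allowed to represent.

\begin{definition}[\cite{TI10,CSGAM25}]\label{def:bisim}
A relation $R\subseteq X\times\hat X$ is a \emph{multi-resolution approximate bisimulation} between $S$ and $\hat S$, with resolution $\Rbar$, if it has the following properties.
\begin{enumerate}
\item \emph{Coverage:} each $x\in X_0$ is related to some $\hat x\in\hat X_0$, and each $\hat x\in\hat X_0$ to some $x\in X_0$.
\item \emph{Transition consistency:} $f(R(\hat x))\subseteq R(\hat f(\hat x))$ for each $\hat x\in\hat X$.
\item \emph{Minimum resolution:} $R\subseteq\Rbar$.
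\end{enumerate}
The set of all such pairs $(\hat S,R)$ is denoted by $\Sol$. \defdone
\end{definition}

Our proof uses a single property of the resolution.

\begin{assumption}\label{ass:res}
For each $y\in X$, the set $\Rbar(y)$ is a neighbourhood of $y$. \defdone
\end{assumption}

\begin{remark}\label{rem:res}
Assumption~\ref{ass:res} holds for \emph{every} positive function $\epsilon(\hat x)$ of the abstract state alone, because $\Rbar(y)$ is then the closed ball of radius $\epsilon(y)$ about $y$. More generally, it holds whenever, for each $y$, the function $\epsilon(\cdot,y)$ has a positive lower bound near $y$. This includes all continuous or lower semicontinuous resolution functions, and all those with $\inf\epsilon>0$. \defdone
\end{remark}

\section{Incrementally Uniformly Bounded Systems}\label{sec:main}

\begin{definition}[\cite{CSGAM25}]
A TS is \emph{$\delta$-UB} if some $\alpha$ of class $\mathcal{K}$ satisfies
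\begin{equation}\label{eq:dub}
d(f^k(x),f^k(x'))\le\alpha(d(x,x'))
\end{equation}
for all $x,x'\in X_0$ and $k\ge1$. \defdone
\end{definition}

When $X_0=X$, the case $k=1$ of \eqref{eq:dub} shows that $f$ is continuous. Nothing more is needed, so we state the theorem for continuous maps.

\begin{theorem}\label{thm:main}
Let $S=(X,X_0,f)$ be a TS with $X$ compact, $f$ continuous, and an asymptotically stable equilibrium $x^*$ attracting $X$. Then $\Sol\neq\emptyset$ for every resolution relation satisfying Assumption~\ref{ass:res}. \done
\end{theorem}

The idea is to choose the relation before the abstract states. Going backwards from the equilibrium, we decide for every point of $X$ which neighbourhood it would represent. Finitely many of these neighbourhoods cover $X$, and the trajectories of the corresponding points form the abstraction. The complete proof is in Appendix~\ref{app:theorem}.

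The theorem of \cite{CSGAM25} is stated after two conventions have been adopted: $X_0=X$ \cite[Section~IV]{CSGAM25}, and $\epsilon=\epsilon(\hat x)$ \cite[Section~V-C]{CSGAM25}. The first makes a $\delta$-UB map continuous, and the second gives Assumption~\ref{ass:res} by Remark~\ref{rem:res}. That theorem is therefore a special case of Theorem~\ref{thm:main}.

\begin{corollary}[{\cite[Theorem~2]{CSGAM25}}]\label{cor:main}
Let $S=(X,X,f)$ be a $\delta$-UB TS with $X$ compact and an asymptotically stable equilibrium attracting $X$. For every resolution function $\epsilon(\hat x)$, there are a finite deterministic abstraction $\hat S$ and a multi-resolution approximate bisimulation between $S$ and $\hat S$ with resolution $\Rbar$. The same holds for every $\epsilon(x,\hat x)$ satisfying Assumption~\ref{ass:res}. \done
\end{corollary}

If $X_0\ne X$, then \eqref{eq:dub} no longer forces $f$ to be continuous on $X$. For completeness we record a result for that case, proved in Appendix~\ref{app:prop}. It plays no part in the proof of the results above.

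\begin{proposition}\label{prop:initial}
Let $S=(X,X_0,f)$ be a $\delta$-UB TS with $X$ compact and an asymptotically stable equilibrium attracting $X$, where $f$ need not be continuous. If $\inf\epsilon>0$, then $\Sol\ne\emptyset$. \done
\end{proposition}

\section{Examples}\label{sec:examples}
The following examples show that the statement ``$\Sol\ne\emptyset$ for every resolution function'' becomes false if either convention is deleted and nothing is put in its place. In both, $d(x,y)=|x-y|$.

\begin{example}\emph{(Unrestricted Two-Variable Resolution.)}
Let $X_0=X=[0,1]$ and $f(x)=x/2$. This system satisfies the hypotheses on $S$ in Corollary~\ref{cor:main}. Put $\epsilon(0,0)=1$, and $\epsilon(x,\hat x)=(x+\hat x)/3$ at all other pairs. Then $\Rbar(\hat x)=[\hat x/2,2\hat x]\cap X$ for every $\hat x$. Any finite family of these sets misses all sufficiently small positive states, so $\Sol=\emptyset$. Assumption~\ref{ass:res} fails here only at the point $0$. \defdone
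\end{example}

\begin{example}\emph{(Discontinuity Outside the Initial Set.)}
Let $X=[-1,7]$ and $X_0=(2,3]\cup(4,5]$. For $t\in(0,1]$ put
\begin{equation*}
f(2+t)=t,\qquad f(4+t)=-t,\qquad f(t)=2,
\end{equation*}
and let $f=7$ elsewhere. Since $f^3\equiv7$ and $f=7$ near $7$, the point $7$ is an asymptotically stable equilibrium attracting $X$. Trajectories starting in the same component of $X_0$ never move apart, and points of different components are more than $1$ apart. Hence \eqref{eq:dub} holds with $\alpha(s)=8s$.

Take $\epsilon(0)=1$ and $\epsilon(\hat x)=|\hat x|/2$ for $\hat x\neq0$, and suppose that $(\hat S,R)\in\Sol$. Choose $t\in(0,1]$ with $t<|\hat x|/2$ for all nonzero $\hat x\in\hat X$. As successors of initial states, $t$ and $-t$ are each related to an abstract state, which can only be $0$. Their successors $2$ and $7$ are then both related to $z=\hat f(0)$. But $(7,z)\in\Rbar$ forces $z\ge14/3$, whereas $(2,z)\in\Rbar$ forces $z\le4$. Thus $\Sol=\emptyset$. \defdone
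\end{example}

\section{Conclusions and Discussion}\label{sec:concl}
The simplification over \cite{CSGAM25} comes from choosing the quantiser last. Abstract trajectories coincide with concrete ones until they are absorbed at $x^*$. No quantisation error accumulates and no spurious cycle arises, so there is nothing to estimate or refine. Only finitely many trajectories are used, so no uniform bound on entry times is required. The invariant set at the equilibrium comes straight from the definition of stability, in place of a Lyapunov function.

The resulting abstraction still has the structure sought in \cite{CSGAM25}. Each set $R(\hat x)$ with $\hat x\neq x^*$ is a closed ball about $\hat x$, the set $R(x^*)$ is forward invariant, and the loop at $x^*$ is the only cycle.

Our argument concerns existence only. It gives no bound on the number of abstract states, and does not address the termination of the synthesis algorithm of \cite{CSGAM25} or the variant there in which trajectories leave the domain.

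\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}
By Assumption~\ref{ass:res} and stability, there is an open set $U\ni x^*$ such that
\begin{equation*}
\Omega\doteq\bigcup_{k\ge0}f^k(U)\subseteq\Rbar(x^*).
\end{equation*}
Note that $U\subseteq\Omega$ and $f(\Omega)\subseteq\Omega$. By attraction, each $y\in X$ has a finite entry time $\tau(y)\doteq\min\{k\ge0:f^k(y)\in U\}$.

\textbf{Neighbourhoods.} We give each $y\in X$ a neighbourhood $V_y$, by induction on $\tau(y)$. If $y\in U$, let $V_y\doteq\Omega$. Otherwise $\tau(f(y))=\tau(y)-1$, so $f(y)$ already has its neighbourhood $V_{f(y)}$. By Assumption~\ref{ass:res} and continuity, $\Rbar(y)\cap f^{-1}(V_{f(y)})$ is a neighbourhood of $y$. Let $V_y$ be a closed ball of positive radius about $y$ contained in it. For every $y\notin U$, and also for $y=x^*$, we then have
\begin{equation}\label{eq:V}
V_y\subseteq\Rbar(y),\qquad f(V_y)\subseteq V_{f(y)}.
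\end{equation}

\textbf{Abstraction.} Since $X\setminus U$ is compact, it is covered by the sets $V_p$ with $p$ in some finite $P\subseteq X\setminus U$. Let
\begin{equation}\label{eq:states}
\hat X\doteq\{x^*\}\cup\{f^k(p):p\in P,\ 0\le k<\tau(p)\}.
\end{equation}
This finite set contains $P$, meets $U$ only in $x^*$, and satisfies $f(\hat X)\subseteq\hat X\cup U$. Define
\begin{equation*}
\kappa(x)\doteq
\begin{cases}
x^* & \text{if } x\in U,\\
x & \text{if } x\in\hat X\setminus U,\\
\text{any } p\in P \text{ with } x\in V_p & \text{otherwise,}
\end{cases}
\end{equation*}
and define $R\subseteq X\times\hat X$ by $R(\hat x)\doteq V_{\hat x}$.

\textbf{Verification.} In all three cases $x\in V_{\kappa(x)}$. As $\hat X_0=\kappa(X_0)$, this gives both halves of coverage. Next, \eqref{eq:V} applies to each $\hat x\in\hat X$, so $R\subseteq\Rbar$. Finally, $V_{\kappa(z)}=V_z$ for all $z\in\hat X\cup U$, and in particular for $z=f(\hat x)$. Hence
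\begin{equation*}
f(R(\hat x))\subseteq V_{f(\hat x)}=V_{\kappa(f(\hat x))}=R(\hat f(\hat x)),
\end{equation*}
which is transition consistency. \done

\section{Proof of Proposition~\ref{prop:initial}}\label{app:prop}
Let $2r=\inf\epsilon$. Choose an open set $U\ni x^*$ whose trajectories stay within distance $r$ of $x^*$, and let $\tau$ be the entry time into $U$. Choose $\rho\in(0,r]$ with $\alpha(\rho)\le r$. Being a subset of a compact set, $X_0$ is totally bounded, so there is a finite $P\subseteq X_0$ such that every initial state is within $\rho$ of a point of $P$. Define $\hat X$ by \eqref{eq:states}, and put $Y\doteq\hat X\cup U$, which contains $P$.

Let $\kappa$ equal $x^*$ on $U$ and the identity on $\hat X$. For $x\in X_0\setminus Y$, pick $p\in P$ with $d(x,p)\le\rho$ and let $\kappa(x)\doteq\kappa(p)$. Let $\kappa$ equal $x^*$ at all remaining points.

For $y\in Y$, the state $\hat f^k(\kappa(y))$ equals $f^k(y)$ when $k<\tau(y)$, and $x^*$ when $k\ge\tau(y)$. It is therefore always within $r$ of $f^k(y)$. For $x\in X_0\setminus Y$ and its chosen $p$, \eqref{eq:dub} and the choice of $\rho$ give $d(f^k(x),f^k(p))\le r$ for all $k\ge0$. Consequently every pair in
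\begin{equation*}
R\doteq\{(f^k(x),\hat f^k(\kappa(x))):x\in X_0,\ k\ge0\}
\end{equation*}
is at distance at most $2r$, so $R\subseteq\Rbar$. Coverage follows by taking $k=0$, and transition consistency by passing from $k$ to $k+1$. \done

\end{document}
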